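# ON THE CASES IN WHICH THE MYOPIC DESIGN IS OPTIMAL FOR TWO HYPOTHESES AND FINITELY MANY OUTCOMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A gambler is given $n$ plays on a machine with two arms, $X$ and $Y$, and wants to maximize his expected total return. One of two hypotheses is true. Given the hypothesis, the returns are independent, with finite means and with the distributions

$$
\begin{array}{cc|cc}
 & & X & Y\\ \hline
(\xi) & H_1 & F_1 & G_1\\
(1-\xi) & H_2 & F_2 & G_2
\end{array}
$$

where $\xi$ is the a priori probability of $H_1$. The myopic design $S_1$ always takes the arm with the larger a posteriori mean. We ask when $S_1$ is optimal for every $n$ and every $\xi$. If one arm is at least as good under both hypotheses there is nothing to decide, so we suppose that each arm is strictly the better under one of them.

Two general sufficient conditions are known. Bradt and Karlin [1, Theorem 2.1] showed that $S_1$ is optimal if the likelihood ratios of the two arms are distributed alike under each hypothesis. Feldman [4] showed that it is optimal if $F_1=G_2$ and $F_2=G_1$, which settled the conjecture discussed in [1]. For Bernoulli arms, Kelley [7] found necessary and sufficient conditions. Keener [6] expressed the optimal threshold of the infinite-horizon problem by Spitzer series. Chen, Lin and Zhang [2] extended Feldman's theorem to general utilities, and describe the general question of myopic optimality as open. We know of no complete list of the myopic cases beyond Bernoulli arms.

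We give the list for all arms with finitely many values (Theorem 2.1). **If each arm has finitely many possible values, the same under both hypotheses, then $S_1$ is optimal for all $n$ and $\xi$ only in the case of Bradt and Karlin, or in the case obtained from it by interchanging the hypotheses for one arm.** The second case is Feldman's condition, stated in terms of likelihood ratios. If some outcomes may be conclusive, there is exactly one further case, of a degenerate kind. For these arms, therefore, no other extension of the theorem of Bradt and Karlin is possible.

Section 2 reduces the question, by a factorization of the kind used by Keener, to an inverse problem. Do the variation distances $\|F_1^n-F_2^n\|$, $n=1,2,\dots$, determine the distribution of the likelihood ratio? Our main result, Theorem 2.2, says that for finitely many outcomes they do, up to interchange of the hypotheses and apart from the degenerate case. Section 3 treats log likelihood ratios which are multiples of one number, by analytic continuation. Section 4 treats all others, by reduction modulo large primes and the renewal theorem.

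Continuation around critical values, and congruences for powers, are familiar in the study of Laurent polynomials and moment problems [3], [10], [11]. The nearest inverse theorems known to us use different data. Kwaśnicki [8] recovers a random walk from its distributions on the whole positive half-line. Larsen [9] recovers most finitely supported unbiased walks on the integers from their return probabilities.

Section 5 shows that the classification is sharp in two respects. It is false for integer-valued arms, even when one arm has only three values. Also, no bounded set of horizons suffices to test it, even for arms with two and three values.

## 2. The Two-Armed Bandit with Two Hypotheses.

**2.1.** Let $f_i,g_i$ be densities of $F_i,G_i$ with respect to a $\sigma$-finite measure $\psi$. Name the arms so that

$$a=E_1X-E_1Y>0,\qquad b=E_2Y-E_2X>0. \tag{2.1.1}$$

Let $d_n(X)=\sup_B|F_1^n(B)-F_2^n(B)|$ be the variation distance for $n$ observations of $X$, and define $d_n(Y)$ likewise. The following lemma is a finite-horizon counterpart of Keener's calculation [6]. The factorization in its proof is Spitzer's [12].

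**Lemma 2.1.** *Assume (2.1.1). Let $k$ be the least $n$ with $d_n(X)\ne d_n(Y)$, and $k=\infty$ if there is none. For each horizon $n\le k$, $S_1$ is optimal for every $\xi$, however ties are broken. If $k<\infty$, then at horizon $k+1$ it is not optimal for an open interval of values of $\xi$.*

**Proof.** Put $u=a\xi$ and $v=b(1-\xi)$. Relative to the better arm, a play of $X$ loses $v$ and a play of $Y$ loses $u$. Thus $S_1$ takes $X$ if $u>v$ and $Y$ if $u<v$. For functions on the quadrant $u,v\ge0$, define the commuting operators

$$\mathcal XV(u,v)=\int V(uf_1,vf_2)\,d\psi,\qquad \mathcal YV(u,v)=\int V(ug_1,vg_2)\,d\psi .$$

Both fix the functions $u$ and $v$. The least expected loss in $n$ plays, extended homogeneously, satisfies $R_0=0$ and
$$R_n=\min(v+\mathcal XR_{n-1},\ u+\mathcal YR_{n-1}).$$
Let $\Delta_n=(u+\mathcal YR_{n-1})-(v+\mathcal XR_{n-1})$ be the advantage of beginning with $X$. For $n\ge2$,
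$$R_{n-1}=v+\mathcal XR_{n-2}-\Delta_{n-1}^-=u+\mathcal YR_{n-2}-\Delta_{n-1}^+ .$$
This gives the usual recursion (cf. [4]):

$$\Delta_1=u-v,\qquad \Delta_n=\mathcal X\Delta_{n-1}^+-\mathcal Y\Delta_{n-1}^- . \tag{1}$$

So $\Delta_n$ is continuous, homogeneous, non-decreasing in $u$ and non-increasing in $v$. If $\Delta_n(1,1)=0$, the myopic choice is optimal everywhere when $n$ plays remain. If $\Delta_n(1,1)\neq0$, it is strictly wrong just to one side of the line $u=v$. It therefore suffices to prove

$$\Delta_n(1,1)=0\quad(n\le k),\qquad \Delta_{k+1}(1,1)=\frac{d_k(X)-d_k(Y)}k . \tag{2}$$

Suppose $n\le k+1$ and $\Delta_j(1,1)=0$ for $j<n$. Form the formal power series
$$D=\sum_{j\ge1} z^j\Delta_j1_{\{u>v\}},\qquad E=-\sum_{j\ge1} z^j\Delta_j1_{\{u\le v\}}.$$
By (1), $(1-z\mathcal X)D-(1-z\mathcal Y)E=z(u-v)$ modulo $z^{n+1}$. Equivalently,

$$D-e^{K}E=\frac z{1-z}(u-v),\qquad K=\sum_{j\ge1}\frac{z^j}j(\mathcal X^j-\mathcal Y^j).$$

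Each of $\mathcal X^j,\mathcal Y^j$ is an integral over samples of size $j$. Write $K=K_\le+K_>$, where $K_\le$ retains the samples whose likelihood under $H_1$ is at most that under $H_2$. All these operators commute, and $K_\le u=s(z)u$, $K_\le v=t(z)v$, where the scalar series $s,t$ have no constant term and

$$t(z)-s(z)=\sum_{j\ge1}\frac{z^j}{j}\bigl(d_j(X)-d_j(Y)\bigr).$$

Apply $e^{-K_\le}$ and evaluate at $(1,1)$. Since $D$ vanishes on $u\le v$, we have $e^{-K_\le}D(1,1)=0$. Since $E$ vanishes on $u>v$, we have $e^{K_>}E(1,1)=E(1,1)$. Hence

$$\sum_j z^j\Delta_j(1,1)=\frac z{1-z}\bigl(e^{-s(z)}-e^{-t(z)}\bigr)\pmod{z^{n+1}},$$

and (2) follows by induction on $n$. ∎

**2.2.** Now let the arms be discrete. Let $\mu_X\{x\}$ be the probability under $H_2$ of the outcomes of $X$ with $f_1f_2>0$ and $\log(f_1/f_2)=x$. For a finite measure $\mu$ on the line, write $|\mu|$ for its mass and $\mu^n$ for its $n$-fold convolution, and put

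$$\mu^*\{x\}=e^{-x}\mu\{-x\},\qquad m_n(\mu)=\int\min(1,e^x)\,\mu^n(dx).$$

The measure $\mu_X$ determines the distribution of the likelihood ratio under both hypotheses. Interchanging the hypotheses replaces it by $\mu_X^*$. Also

$$1-d_n(X)=m_n(\mu_X)=m_n(\mu_X^*). \tag{2.2.1}$$

Call $\mu$ *two-sided* if it charges both $(0,\infty)$ and $(-\infty,0)$, and *one-sided* otherwise. Thus $\mu_X$ is one-sided when, for one of the hypotheses, every outcome that favors it proves it.

**Theorem 2.1.** *Let $X$ and $Y$ take finitely many values and satisfy (2.1.1). Then $S_1$ is optimal for every $n$ and every $\xi$ if and only if one of the following holds:*

*(A) $\mu_X=\mu_Y$;*

*(B) $\mu_X=\mu_Y^*$;*

*(C) $\mu_X$ and $\mu_Y$ are both one-sided, and $d_1(X)=d_1(Y)$.*

*If each arm has the same possible values under both hypotheses, (C) may be omitted.*

Here (A) is the condition of Bradt and Karlin, and (B) includes that of Feldman. The theorem rests on the following result, which is proved in Sections 3 and 4.

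**Theorem 2.2.** *Let $\mu,\nu$ be two-sided positive measures with finite support. If $m_n(\mu)=m_n(\nu)$ for all $n\ge1$, then $\nu=\mu$ or $\nu=\mu^*$.*

**Proof of Theorem 2.1.** By Lemma 2.1 and (2.2.1), the optimality in question is equivalent to $m_n(\mu_X)=m_n(\mu_Y)$ for all $n$. We have
$$\min(1,e^{x+y})\ge\min(1,e^x)\min(1,e^y),$$
with equality exactly when $xy\ge0$. So $m_n=m_1^n$ for a one-sided measure, while $m_2>m_1^2$ for a two-sided one.

It follows that each of (A), (B), (C) is sufficient. Conversely, if the sequences agree, the measures are both one-sided, which gives (C), or both two-sided, and Theorem 2.2 gives (A) or (B).

Under the last assumption of the theorem, $|\mu_X|=\int e^x\,d\mu_X=1$. A one-sided $\mu_X$ is then the unit mass at $0$. The same holds for $Y$, so (C) implies (A). ∎

## 3. The Case of Arithmetic Log Likelihood Ratios.

A measure is *arithmetic* if it is carried by $h\mathbb Z$ for some $h>0$. In this section $\mu$ and $\nu$ satisfy the hypotheses of Theorem 2.2 and are both arithmetic. Primes mark the objects belonging to $\nu$.

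**3.1.** Take $h$ as large as possible, and put

$$A(w)=\sum_j\mu\{jh\}w^j,\qquad r=e^h,\qquad \alpha=A(r),\qquad\beta=A(1).$$

Let $B$ be the corresponding Laurent polynomial for $\nu$. The exponents of $A$ take both signs and have greatest common divisor $1$.

On $(0,\infty)$, $A$ is strictly convex in $\log w$ and has a non-degenerate minimum $\rho$ at a point $w_0$. For $\lambda\ge\rho$ the equation $A(w)=\lambda$ has the positive roots $w_-(\lambda)\le w_0\le w_+(\lambda)$, which are simple when $\lambda>\rho$.

On the circle $|w|=w_0$ we have $|A(w)|\le\rho$. Moreover, $A(w)=\rho$ there forces $(w/w_0)^j=1$ for every exponent $j$, and hence $w=w_0$. Thus:

(3.1.1) *For $|\lambda|>\rho$ no root of $A(w)=\lambda$ lies on $|w|=w_0$. For $\lambda=\rho$ the only such root is the double root $w_0$.*

Choose a strip $\Omega=\{0<\operatorname{Im}\lambda<\varepsilon\}$ containing no critical value of $A$ or $B$. On $\Omega$ the roots of $A(w)=\lambda$ form a finite set $\mathcal W$ of holomorphic functions, continuous up to the real axis. Two of them extend $w_+$ and $w_-$, and we keep these names for them.

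Let $T_0\subset\mathcal W$ consist of the roots outside $|w|=w_0$ for $\operatorname{Re}\lambda>\rho$. These are the roots that tend to infinity as $\lambda\to+\infty$, and the others tend to $0$. In particular $w_+\in T_0$ and $w_-\notin T_0$.

Continuation along a loop based in $\Omega$ and avoiding the critical values permutes $\mathcal W$ and $\mathcal W'$. Call $(T,T')$ a *branch* if it is the image of $(T_0,T_0')$ under such a loop. For $T\subset\mathcal W$ put

$$\Psi_T(\lambda)=(\lambda-\alpha)\prod_{w\in T}\frac{w-1}{w-r}.$$

**Lemma 3.1.** *$\Psi_T=\Psi'_{T'}$ for every branch $(T,T')$.*

**Proof.** For large $\lambda$, factor
$$1-\frac{A(w)}\lambda=C(\lambda)\prod_{w_i\in T_0}\Bigl(1-\frac w{w_i}\Bigr)\prod_{w_i\notin T_0}\Bigl(1-\frac{w_i}w\Bigr).$$
Take logarithms in an annulus containing $1$ and $r$, and compare the positive powers of $w$:

$$\sum_{n\ge1}\frac{\lambda^{-n}}n\sum_{j>0}\mu^n\{jh\}w^j=-\sum_{w_i\in T_0}\log\Bigl(1-\frac w{w_i}\Bigr).$$

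Since $m_n(\mu)=\alpha^n-\sum_{j>0}\mu^n\{jh\}(r^j-1)$, it follows that

$$\lambda\exp\Bigl(-\sum_{n\ge1}m_n(\mu)\frac{\lambda^{-n}}n\Bigr)=\Psi_{T_0}(\lambda).$$

The left side is the same for $\nu$. This proves the identity for $(T_0,T'_0)$, and continuation gives it for every branch. ∎

**3.2.** Let $\tau$ be the loop which approaches $\rho$ within $\Omega$, circles it once, and returns. It interchanges $w_+$ and $w_-$, and it moves each root only to a root having the same limit at $\rho$. By (3.1.1),

$$\tau T_0=(T_0\setminus\{w_+\})\cup\{w_-\}. \tag{3.2.1}$$

Let $\epsilon_\pm(T)$ be $1$ if $w_\pm\in T$ and $0$ otherwise, and put $\delta(T)=\epsilon_+(T)-\epsilon_-(T)$. The *order* of a function at a real point will mean the leading exponent of its Puiseux expansion there, on approach from $\Omega$.

**Lemma 3.2.** *$\rho=\rho'$, and $\delta(T)=\delta'(T')$ for every branch.*

**Proof.** Let $s>0$. The product $\prod_{w\in T}(w-s)$ has order $0$ at every real point except possibly $A(s)$. There its order is $\epsilon_+(T)$, $\epsilon_-(T)$ or $\frac12(\epsilon_+(T)+\epsilon_-(T))$, according as $s>w_0$, $s<w_0$ or $s=w_0$.

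Since $\epsilon_\pm(\tau T)=\epsilon_\mp(T)$, the order of $\Psi_T/\Psi_{\tau T}$ at a real point $x$ is $c(x)\delta(T)$, where

$$c(x)=\operatorname{sgn}(1-w_0)\,1_{\{x=\beta\}}-\operatorname{sgn}(r-w_0)\,1_{\{x=\alpha\}} .$$

The function $c$ is not identically zero. Indeed, if $\alpha=\beta$ then $1<w_0<r$ and $c(\alpha)=-2$. If $\alpha\neq\beta$, the two terms cannot cancel, and at most one of $1,r$ equals $w_0$.

Suppose $\rho>\rho'$. By (3.1.1) for $B$, the loop $\tau$ fixes $T_0'$. Lemma 3.1 then gives $\Psi_{\tau T_0}=\Psi_{T_0}$, which is impossible because $\delta(T_0)=1$ and $c\not\equiv0$. By symmetry, $\rho=\rho'$.

The same loop $\tau$ now serves for both measures. Applying Lemma 3.1 to $(T,T')$ and to $(\tau T,\tau T')$ gives $c(x)\delta(T)=c'(x)\delta'(T')$. The branch $(T_0,T_0')$ shows that $c=c'$, and the lemma follows. ∎

The identity $\delta=\delta'$ does not mention the points $1$ and $r$. This lets us replace them by the two positive roots at any other level.

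**Lemma 3.3.** *$w_-(x)/w_+(x)=w'_-(x)/w'_+(x)$ for every $x>\rho$.*

**Proof.** Fix $x$ and put

$$\Phi_T(\lambda)=\prod_{w\in T}\frac{w(\lambda)-w_-(x)}{w(\lambda)-w_+(x)} .$$

As $(T,T')$ runs over the branches, the quotients $\Phi_T/\Phi'_{T'}$ form a finite family which is permuted by continuation. They are bounded near every point of the sphere:

* Near a finite $\lambda\neq x$, the roots stay bounded and stay away from $w_\pm(x)$.
* Near infinity, each factor of $\Phi_T$ tends to $1$ or to $w_-(x)/w_+(x)$, and similarly for $\Phi'_{T'}$.
* At $x$, the order of the quotient is $\delta'(T')-\delta(T)=0$.

Their elementary symmetric functions are therefore constant, by Liouville's theorem, and so each quotient is constant. The quotient for $(T_0,T_0')$ tends to $1$ as $\lambda\to+\infty$. Hence it equals $1$, and so do all its continuations.

Now take the branch $(\tau T_0,\tau T_0')$ and let $\lambda\to+\infty$. By (3.2.1), $\Phi_{\tau T_0}\to w_-(x)/w_+(x)$, and likewise for $\nu$. ∎

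**Theorem 3.1.** *Theorem 2.2 holds when both measures are arithmetic.*

**Proof.** By Lemma 3.1 and (3.2.1), the function

$$C=\frac{\Psi_{\tau T_0}}{\Psi_{T_0}}=\frac{(w_--1)(w_+-r)}{(w_--r)(w_+-1)}$$

is the same for $\mu$ and $\nu$. It tends to $1/r$ as $\lambda\to+\infty$, so $r=r'$.

Take $\lambda$ real and so large that $C\ne1$. Let $\kappa$ be the common value of $w_+/w_-$ and $w'_+/w'_-$. Both $w_-$ and $w_-'$ solve the quadratic equation

$$(w-1)(\kappa w-r)=C\,(w-r)(\kappa w-1),$$

whose roots have product $r/\kappa$. Thus $w'_-=w_-$ or $w'_-=r/w_+$. One of these alternatives holds for infinitely many $\lambda$. Hence $B(w)=A(w)$ identically or $B(w)=A(r/w)$ identically. These identities say that $\nu=\mu$ and $\nu=\mu^*$, respectively. ∎

## 4. The Non-Arithmetic Case.

All measures in this section, other than the auxiliary series $U_i^t$ and the renewal measures, are positive and finitely supported. Write $\bar\gamma$ for the reflection of $\gamma$ in $0$. A *dilate* of $\gamma$ is its image under $x\mapsto cx$ with $c>0$. Put
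$$\sigma(\gamma)=\int\operatorname{sgn}x\,\gamma(dx).$$
The numbers $\sigma(\gamma^n)$ are unchanged by dilation and change sign under reflection.

We show that these are the only sources of linear relations involving non-arithmetic measures. The idea is that, modulo a prime $p$, a block of $p$ steps acts like a single step $p$ times as long. This turns a relation at the threshold $0$ into relations at distant thresholds, where the renewal theorem applies.

**4.1.** Let $\gamma_1,\dots,\gamma_N$ be two-sided, and put $\gamma_{N+i}=\bar\gamma_i$. Assume that no two of these $2N$ measures are dilates of each other. Suppose that

$$\sum_{i=1}^Ne_i\,\sigma(\gamma_i^n)=\sum_l C_l\,s_l^n\qquad(n\ge1), \tag{4.1.1}$$

where the $e_i$ are non-zero real numbers and the right side is a finite sum with real $C_l,s_l$. Put $e_{N+i}=-e_i$.

Dilate each of the $2N$ measures separately so that its largest atom is at $1$, and let $q_i$ be the mass of that atom. The measures are then distinct. Let $-c_M$ be the negative point nearest to $0$ that is an atom of some $\gamma_i^M$, $i\le2N$. With $\eta=\frac12(1+\operatorname{sgn})$, define, for a prime $p$ and integers $M\ge1$, $m\ge0$,

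$$J_i(m)=\sum_{x<0}\bigl(\gamma_i^M\{x\}\bigr)^p\int\eta(px+x')\,\gamma_i^m(dx').$$

This quantity is unaffected by dilation of $\gamma_i$.

We use the standard fact that a finitely generated subring of $\mathbb R$ has a homomorphism, preserving $1$, into a field of characteristic $p$ for every sufficiently large prime $p$. (By the Nullstellensatz it maps into a number field, and the images of its generators are integral outside finitely many primes.) Given such a homomorphism, $\equiv$ denotes equality of images.

**Lemma 4.1.** *There are an integer $m_0$ and a finitely generated ring $\mathcal R_0\subset\mathbb R$, containing $\frac12$, the $e_i$ and all masses, with the following property. If $pc_M>m_0$, then under any homomorphism of $\mathcal R_0$ into a field of characteristic $p$,*

$$\sum_{i=1}^{2N}e_iJ_i(m)\equiv0\qquad\text{for all } m\ge0 .$$

**Proof.** Let $\mathbf v(m)$ be the vector with entries $|\gamma_i|^m$, $\sigma(\gamma_i^m)$ and $s_l^m$. Choose $m_0$ so that $\mathbf v(0),\dots,\mathbf v(m_0)$ include a basis for the span of all the $\mathbf v(m)$. Let $\Lambda$ be a non-zero maximal minor of this basis. Generate $\mathcal R_0$ by $\frac12$, $1/\Lambda$, the masses, and the $e_i,C_l,s_l$. By Cramer's rule, every $\mathbf v(m)$ is an $\mathcal R_0$-linear combination of $\mathbf v(0),\dots,\mathbf v(m_0)$.

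In characteristic $p$, the $p$-th convolution power of $\gamma_i^M$ has mass $(\gamma_i^M\{x\})^p$ at $px$. Separating the terms with $x=0$, $x<0$ and $x>0$, we obtain, for $i\le N$,

$$
\begin{aligned}
\sigma(\gamma_i^{Mp+m})&\equiv\sum_x(\gamma_i^M\{x\})^p\int\operatorname{sgn}(px+x')\,\gamma_i^m(dx')\\
&=|\gamma_i|^m\sum_x(\gamma_i^M\{x\})^p\operatorname{sgn}x+(\gamma_i^M\{0\})^p\,\sigma(\gamma_i^m)+2J_i(m)-2J_{N+i}(m).
\end{aligned}
$$

Insert this in (4.1.1) with $n=Mp+m$. The result is
$$2\sum_{i\le2N}e_iJ_i(m)\equiv L(\mathbf v(m)),$$
where the linear form $L$ does not depend on $m$.

For $m<pc_M$ every $J_i(m)$ is zero, since $\gamma_i^m$ has no atom beyond $m$. So $L$ vanishes on $\mathbf v(0),\dots,\mathbf v(m_0)$, and hence on every $\mathbf v(m)$. ∎

Let $I\subset\{1,\dots,2N\}$ be the set of $i$ for which $\gamma_i$ is not arithmetic. Let $\eta_\omega$ be the function equal to $0$ on $(-\infty,0)$, to $\omega$ at $0$, and to $1$ on $(0,\infty)$.

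**Lemma 4.2.** *If $I$ is not empty, there are $y\in[0,1]$, $\omega\in\{0,\frac12,1\}$ and real polynomials $u_i$ $(i\in I)$, not all zero, such that*

$$\sum_{i\in I}u_i(k)\,q_i^{-k}\int\eta_\omega(x-k+y)\,\gamma_i^m(dx)=0 \tag{4.1.2}$$

*for all integers $k$ and all integers $m\ge0$.*

**Proof.** For $i\in I$, the measure $\gamma_i$ has a positive and a negative atom whose ratio is irrational. Their combinations with positive integer coefficients are dense in the line. Hence $\inf_Mc_M=0$. Fix $c^\circ\in(0,1)$ smaller than the span of each arithmetic $\gamma_i$. If $c_M<c^\circ$, then $-c_M$ can be an atom of $\gamma_i^M$ only for $i\in I$.

The image of $\gamma_i/q_i$ under $x\mapsto1-x$ consists of a unit mass at $0$ and a measure $V_i$ on $(0,\infty)$. For an indeterminate $t$ put

$$U_i^t=\sum_{l\ge0}\binom tlV_i^l,\qquad P_i(t,y)=\int\eta(y-g)\,U_i^t(dg).$$

Only finitely many atoms occur in any bounded interval. Thus $P_i(t,y)$ is a polynomial in $t$ and a step function of $y$, and it vanishes for $y<0$. For integers $m\ge0$,

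$$\int\eta(x-x_0)\,\gamma_i^m(dx)=q_i^mP_i(m,m-x_0). \tag{1}$$

Fix an integer $R\ge0$ and consider the polynomial matrices

$$\mathbf N_y(t)=\bigl(q_i^{\,j}P_i(t+j,\,y+j)\bigr)_{0\le j\le R,\ i\in I},\qquad 0\le y<1 .$$

Only finitely many different matrices occur. We claim that one of them has linearly dependent columns over $\mathbb R(t)$.

Suppose not. Choose a non-zero minor of size $|I|$ from each, and let $D(t)$ be the product of these minors. Choose $1+\deg D$ values of $M$ for which the numbers $c_M$ are distinct and less than $c^\circ$. Adjoin to $\mathcal R_0$ the coefficients of all the $\mathbf N_y$, together with the inverses of

* the $e_i$ and the $q_i$;
* the leading coefficient of $D$;
* the non-zero masses $\gamma_i^M\{-c_M\}$, for the chosen $M$.

Map the resulting ring into a field of large characteristic $p$.

For each chosen $M$ put $t_M=\lceil pc_M\rceil$ and $y_M=t_M-pc_M\in[0,1)$. If $p$ is large and $m=t_M+j$ with $0\le j\le R$, only the atom $x=-c_M$ contributes to $J_i(m)$. Indeed, every other negative atom has $p|x|>m$. Lemma 4.1 and (1) give

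$$\sum_{i\in I}\Bigl[e_i\,(\gamma_i^M\{-c_M\})^p\,q_i^{t_M}\Bigr]\,q_i^{\,j}P_i(t_M+j,\,y_M+j)\equiv0\qquad(0\le j\le R).$$

At least one bracket has non-zero image. So the image of $\mathbf N_{y_M}(t_M)$ has dependent columns, and $D(t_M)\equiv0$. But for large $p$ the $t_M$ are distinct integers between $0$ and $p$. The image of $D$ is then a non-zero polynomial with more roots than its degree. This contradiction proves the claim.

For each $R$, let $y^{(R)}$ be a value supplied by the claim. Pass to a subsequence that is constant or strictly monotone, with limit $y$. There is then an $\omega\in\{0,\frac12,1\}$ such that, for each real $g$, eventually $\eta(y^{(R)}-g)=\eta_\omega(y-g)$. Define $\tilde P_i$ as $P_i$ was defined, with $\eta_\omega$ in place of $\eta$. For each integer $j$, eventually
$$P_i(t+j,\,y^{(R)}+j)=\tilde P_i(t+j,\,y+j).$$

Consequently the first $R+1$ rows of the infinite matrix $\bigl(q_i^j\tilde P_i(t+j,y+j)\bigr)_{j\ge0,\,i\in I}$ have a non-zero kernel in $\mathbb R(t)^I$, for every $R$. These kernels decrease and have finite dimension, so they contain a common non-zero vector. After clearing denominators we have polynomials $u_i$, not all zero, with

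$$\sum_{i\in I}u_i(t)\,q_i^{\,j}\,\tilde P_i(t+j,\,y+j)=0\qquad(j\ge0).$$

This also holds for $j<0$, where every term vanishes because $y^{(R)}+j<0$. Put $t=k$ and $j=m-k$, and use (1) with $\eta_\omega$ in place of $\eta$. This gives (4.1.2). ∎

**Theorem 4.1.** *Under the assumptions of this subsection, in particular (4.1.1), every $\gamma_i$ is arithmetic.*

**Proof.** Suppose $I$ is not empty, and take the relation (4.1.2). For $i\in I$ let $\varphi_i(\theta)=\int e^{\theta x}\gamma_i(dx)$. For small $z>0$, the equation $z\varphi_i(\theta)=1$ has a unique positive root $\theta_i(z)$, which is analytic in $z$. The measure $ze^{\theta_ix}\gamma_i(dx)$ is a non-arithmetic probability distribution with mean

$$\kappa_i=z\varphi_i'(\theta_i)=-\frac1{z\,\theta_i'(z)}>0 .$$

Let $\mathcal U_i$ be its renewal measure, the sum of its convolution powers. We use the renewal theorem on the line [5, Section XI.9]. For a non-arithmetic distribution with finite mean $\kappa>0$ and a directly Riemann integrable function $f$, it states that
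$$\int f(x-v)\,\mathcal U(dx)\to\frac1\kappa\int f(x)\,dx\qquad(v\to+\infty).$$
Taking $f(x)=\eta_\omega(x)e^{-\theta_ix}$, we get

$$\sum_{m\ge0}z^m\int\eta_\omega(x-v)\,\gamma_i^m(dx)=e^{-\theta_iv}\int f(x-v)\,\mathcal U_i(dx)\sim\frac{e^{-\theta_iv}}{\theta_i\kappa_i}.$$

Multiply (4.1.2) by $z^m$ and sum over $m$. With $\zeta_i=\theta_i+\log q_i$, we find that for each small $z$,

$$\sum_{i\in I}u_i(k)\,e^{-k\zeta_i}\,\frac{e^{y\theta_i}}{\theta_i\kappa_i}\,\bigl(1+o_i(1)\bigr)=0\qquad(k\to+\infty). \tag{1}$$

By analyticity there is an interval of $z$ on which any two of the $\zeta_i$ are either identical or nowhere equal. Among the $i$ with $u_i\neq0$, keep those for which $\zeta_i$ is least on this interval, and call their common function $\zeta$. Among these, keep those for which $u_i$ has the largest degree. Call the resulting non-empty set $I_0$, and let $\ell_i\neq0$ be the leading coefficient of $u_i$.

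The $\kappa_i$, $i\in I_0$, coincide, since $\theta_i'=\zeta'$. The dominant terms of (1) therefore give

$$\sum_{i\in I_0}\frac{\ell_i\,q_i^{-y}}{\zeta-\log q_i}=0. \tag{2}$$

This holds for an interval of values of $\zeta$, because $\zeta'\ne0$.

The $q_i$, $i\in I_0$, are distinct. For if $q_i=q_j$, then $\theta_i=\theta_j$, so $\varphi_i=\varphi_j$ on an interval, and $\gamma_i=\gamma_j$. Thus the left side of (2) is a rational function of $\zeta$ with distinct poles and non-zero residues. It cannot vanish on an interval, and we have a contradiction. ∎

**4.2. Proof of Theorem 2.2.** By Theorem 3.1 we may suppose that $\mu$ is not arithmetic. Since $m_n(\mu)=\mu^n[0,\infty)+(\mu^*)^n(0,\infty)$ and $\mu^n\{0\}=(\mu^*)^n\{0\}$,

$$2m_n(\mu)=|\mu|^n+|\mu^*|^n+\sigma(\mu^n)+\sigma((\mu^*)^n).$$

The hypothesis therefore says that
$$\sigma(\mu^n)+\sigma((\mu^*)^n)-\sigma(\nu^n)-\sigma((\nu^*)^n)$$
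is a linear combination of four geometric sequences.

A measure that is a dilate of its own reflection is symmetric, and symmetric measures contribute nothing to this expression. Discard them, collect the terms that agree up to dilation and reflection, and apply Theorem 4.1. Every non-arithmetic term must have cancelled.

To record this, put $\langle\gamma\rangle=0$ if $\gamma$ is symmetric or arithmetic. Otherwise let $\langle\gamma\rangle$ be the dilation class of $\gamma$, in the abelian group generated by these classes subject only to $\langle\bar\gamma\rangle=-\langle\gamma\rangle$. Then

$$\langle\mu\rangle+\langle\mu^*\rangle=\langle\nu\rangle+\langle\nu^*\rangle . \tag{4.2.1}$$

The reflection of $\mu^*$ is $e^x\mu$, which has the same support as $\mu$ but differs from it. A dilation preserving that support is the identity, so $e^x\mu$ is not a dilate of $\mu$. Nor can $\mu$ and $e^x\mu$ both be symmetric. Hence the left side of (4.2.1) has one or two non-zero terms, and they do not cancel.

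It follows that $\nu$ is not arithmetic, and the same statement then holds for the right side. The non-zero terms on the two sides therefore match one to one.

Replacing $\mu$ by $\mu^*$ and $\nu$ by $\nu^*$ as necessary, we may suppose that $\nu$ is the image of $\mu$ under some dilation $x\mapsto cx$, and that either $\nu^*$ is a dilate of $\mu^*$ or both are symmetric. Now $e^x\nu$ is the image of $e^{cx}\mu$ under the same dilation.

In the first case, $e^{cx}\mu$ is a dilate of $e^x\mu$ with the same support. The two are equal, so $c=1$. In the second case, $e^{cx}\mu$ and $e^x\mu$ are both symmetric. Then $e^{(c-1)x}$ is even on their support, and again $c=1$. Thus $\nu=\mu$. ∎

## 5. Two Examples.

**5.1.** The restriction to finitely many values cannot be removed, even for one of the two arms.

**Theorem 5.1.** *There are integer-valued arms $X_c$, $0\le c<1$, each with finite means and with the same possible values under both hypotheses, such that $X_0$ has three values and the following holds. For any $c\ne c'$, the pair $X=X_c$, $Y=-X_{c'}$ satisfies (2.1.1) and none of (A), (B), (C), yet $S_1$ is optimal for every $n$ and $\xi$.*

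**Proof.** Fix $0<s_0<1$. Put

$$W(w)=\frac{s_0}{(1+s_0)^2}(1+w)\Bigl(1+\frac1w\Bigr),\qquad M_c(w)=\frac{w-c}{1-cw},\qquad s_c=\frac{s_0+c}{1+cs_0}.$$

Then $W(s_0)=1$, $M_c(s_c)=s_0$ and $c<s_c<1$. In the annulus $c<|w|<1/c$,

$$W(M_c(w))=\frac{s_0(1-c)^2}{(1+s_0)^2}\cdot\frac{1+w}{1-cw}\cdot\frac{1+1/w}{1-c/w}=\sum_j\omega_jw^j,$$

with $\omega_j=\omega_{-j}\ge0$ and $\omega_1>0$. Let $X_c$ take the value $j$ with probability $\omega_js_c^{-j}$ under $H_1$ and $\omega_js_c^{\,j}$ under $H_2$. These are probability distributions, because $W(M_c(s_c))=1$, and their tails decay geometrically. Also $E_1X_c=-E_2X_c>0$, which gives (2.1.1).

The sum of the observations is sufficient, so
$$1-d_n(X_c)=\sum_j(\omega^{*n})_j\,s_c^{|j|}.$$
This is the value at $s_c$ of the harmonic function in the unit disc with boundary values $(W\circ M_c)^n$. Since $M_c$ is a conformal automorphism of the disc, it equals the value at $s_0$ of the harmonic function with boundary values $W^n$. So $d_n(X_c)$ does not depend on $c$, and Lemma 2.1 shows that $S_1$ is optimal.

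The measure $\mu_{X_c}$ is two-sided and equals $\mu_{X_c}^*$. Its least positive atom is $2\log(1/s_c)$, which is different for different $c$. Changing the sign of an arm does not change this measure. Hence (A), (B) and (C) all fail. ∎

For instance, take $s_0=\frac12$, $c=0$ and $c'=\frac12$. Under $H_1$, $X$ takes the values $1,0,-1$ with probabilities $\frac49,\frac49,\frac19$, while

$$P(Y=0)=\tfrac29,\qquad P(Y=j)=\tfrac13\bigl(\tfrac25\bigr)^j,\qquad P(Y=-j)=\tfrac13\bigl(\tfrac58\bigr)^j\qquad(j\ge1).$$

Under $H_2$ both variables change sign. Both arms have $d_1=\frac13$ and $d_2=\frac{13}{27}$.

**5.2.** Theorem 2.1 gives no bound on the horizon at which $S_1$ first fails. No bound in terms of the number of outcomes is possible.

**Theorem 5.2.** *For every $k\ge2$ there are a two-valued arm $X$ and a three-valued arm $Y$, satisfying (2.1.1) and having no conclusive outcomes, such that $S_1$ is optimal for all $\xi$ at every horizon $n\le k$, but not for all $\xi$ at horizon $k+1$.*

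**Proof.** Let $X$ be the Bernoulli arm whose log likelihood ratio is $k-1$ at $X=1$ and $-1$ at $X=0$. Obtain the outcomes of $Y$ by splitting the outcome $0$ in two, in the proportions $\frac12,\frac12$ under $H_2$ and $\frac12(1+\varepsilon),\frac12(1-\varepsilon)$ under $H_1$.

Group the samples of size $n\le k$ by the number $i$ of occurrences of the unsplit outcome. In such a class, the log likelihood ratio is $ik-n$ for $X$, and differs from this by $O(k\varepsilon)$ for $Y$. Unless $n=k$ and $i=1$, the integer $ik-n$ is not zero. For small $\varepsilon$ the sign is then constant throughout the class, and the class contributes equally to $d_n(X)$ and $d_n(Y)$.

The exceptional class contributes nothing to $d_k(X)$ and a positive amount to $d_k(Y)$. So $k$ is the first index at which the distances differ.

Give the outcomes of $Y$ distinct values that decrease as the likelihood ratio increases. Then $E_2Y>E_1Y$ and $E_1X>E_2X$, so $a+b>0$. Adding a suitable constant to $Y$ makes both $a$ and $b$ positive. Lemma 2.1 completes the proof. ∎
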